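# Exact Recovery of Subspace Structures by Low-Rank Representation from Quadratically Many Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Low-Rank Representation (LRR) on $n_1$ samples of total rank $r$ in $\mathbb R^d$, mixed with $m$ outliers. The known exactness theorem needs the outliers to be independent of the samples, which limits generic outliers to $m\le d-r$. It also needs $m=O(n_1/r)$. We show that the same convex program works far beyond both limits. For arbitrary outliers or corrupted samples, independence can be dropped. For uniformly distributed outliers and incoherent samples, LRR with a suitable parameter identifies the outliers exactly and yields the true row space until $m$ is of order $(n_1d/r)^2/\log m$. For well-spread samples we find the sharp threshold, including its constant: an explicit parameter succeeds below it, and every parameter fails above it.

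## I. Introduction

Many data sets are modeled by a union of subspaces, and real ones also contain points that belong to none of the subspaces. Liu, Lin, Yan, Sun, Yu and Ma [1] proposed to cluster such data and remove the stray points by solving

$$\min_{Z,E}\ \|Z\|_*+\lambda\|E\|_{2,1}\quad\text{s.t.}\quad X=XZ+E. \tag{1}$$

Their main guarantee is [1, Theorem 5.2], proved in [2]. It says that the column support of $E^*$ is the outlier set and that the column space of $Z^*$ is the row space of the clean data. It assumes that the spans of the samples and of the outliers meet only at zero, and that the outlier fraction is at most $\gamma^*$, where

$$\frac{\gamma^*}{1-\gamma^*}=\frac{324\beta^2}{49(11+4\beta)^2\mu r}. \tag{2}$$

Here $\mu\ge1$ measures incoherence and $\beta\le1$ measures conditioning. The first assumption fails once there are more than $d-r$ generic outliers. The second allows only a bounded number of outliers when $n_1/r$ is bounded. This leads to the following question.

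**Problem 1.1.** How many outliers can (1) identify exactly when they need not be independent of the samples?

Our contributions are as follows.

- We remove the independence assumption from the deterministic theorem (Theorem 5.1). This also covers sample-specific corruptions, for which [1] reports exact identification only as an empirical finding.
- For uniformly distributed outliers, we prove exactness for $2d\le m\le c(n_1d/\mu r)^2/\log n$, where $n=n_1+m$, with no condition on $\beta$ (Theorem 5.2). This is the main result. With a large constant number of well-conditioned samples per dimension, it raises the guaranteed number of outliers from $O(1)$ to order $d^2/\log d$.
- We show that this order is optimal for LRR and locate the transition exactly (Theorem 5.3).

## II. Related Work

The relevant results fall into three groups.

*Nuclear norm methods.* The closest work is that of Liu, Xu and Yan [2]; see also [3]. It adapts the analysis of Outlier Pursuit [4], which certifies the solution of a rank-$r$ oracle problem. Our proof of Theorem 5.1 uses their oracle problem and a certificate of their type. That approach cannot give Theorem 5.2, because near the threshold every successful minimizer has rank $d$.

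*Other outlier detectors.* Tyler's estimator recovers the inlier span when $n_1/r\ge m/(d-r)$, under a stability condition [5]. Coherence scores [6] and leverage scores [7] rank the points directly. The guarantee of [7] for uniform outliers requires $m=O(d(n_1/r)^2)$, which is below our bound by a factor of order $d/\log n$. Our auxiliary scores $u_k$ are relatives of these statistics. The new step is to prove that they govern the minimizers of (1). For random samples on subspaces of sufficiently small dimension, sparse representation [8] and correlation thresholding [9] tolerate superpolynomially many uniform outliers. Our threshold is therefore a limit of LRR, not of all algorithms.

*Frame scaling.* Our certificate equalizes the lengths of many vectors by a small perturbation. Similar problems arise in the analysis of Tyler's estimator [10], [11], and condition (R3) below is akin to the column-subset conditions of [11].

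## III. Preliminaries and Problem Statement

### A. Summary of Main Notations

Norms are as in [1]. The columns of $X,Q,E$ are $x_k,q_k,e_k$, and similarly for other matrices. After a permutation, $X=[X_1,X_2]$, where $X_1\ne0$ holds the $n_1$ clean samples and $X_2$ the other $m$ columns. The latter have index set $\mathcal I_0$ and are all called outliers. The index $i$ always refers to a clean sample and $j$ to an outlier.

Let $X_0=[X_1,0]$ have rank $r$ and skinny SVD $U_0\Sigma_0V_0^T$. Put

$$\mathcal S=\operatorname{span}(X_1),\qquad S=XX^T,\qquad \ell=\max_i\|[V_0]_{i,:}\|_2^2=\frac{\mu r}{n_1}.$$

The letter $C$ and the symbol $O(\cdot)$ involve absolute constants. Matrix errors are measured in spectral norm, and estimates for columns are uniform in the index.

### B. Relations Between Outlier Identification and Row Space

Let $\mathcal I^*$ be the column support of $E^*$. We say that LRR *succeeds* at $\lambda$ if every minimizer has $\mathcal I^*=\mathcal I_0$. It *succeeds with rank $r$* if every minimizer also has $\operatorname{rank}Z^*=r$.

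**Lemma 3.1.** Let $(Z^*,E^*)$ be a minimizer with $\mathcal I^*=\mathcal I_0$.

1. After its rows and columns in $\mathcal I^*$ are set to zero, $Z^*$ has column space $\operatorname{span}(V_0)$.
2. If $\mathcal S\cap\operatorname{span}(X_2)=\{0\}$ and $\operatorname{rank}Z^*=r$, then $Z^*$ itself has this column space.
3. If $\mathcal S\cap\operatorname{span}(X_2)\neq\{0\}$, then $Z^*$ itself cannot have this column space.

Thus success always gives the shape interaction matrix $V_0V_0^T$ exactly. Without independence, discarding the flagged points first is unavoidable.

### C. Problem Statement

We determine when LRR succeeds in three settings.

*Assumption 1.* The outliers are arbitrary, with $\delta=\min_j\operatorname{dist}(x_j,\mathcal S)>0$. They may be corrupted samples.

*Assumption 2.* The clean samples are fixed unit vectors. The outliers are independent and uniform on the unit sphere of $\mathbb R^d$.

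*Assumption 3.* A sequence of instances satisfies Assumption 2 and, with $a=n_1/r$,

$$a\to\infty,\qquad r+\log m=o(d),\qquad m/(ad)\to\infty,$$

$$\|X_1X_1^T-aU_0U_0^T\|=o(a),\qquad \max_{i\ne i'}|x_i^Tx_{i'}|\to0.$$

For example, the last two conditions hold with probability tending to one for equally many uniform samples from each of several orthogonal subspaces of a common dimension $\gg\log n_1$.

## IV. Analysis on the LRR Problem

Call $Q$ a *certificate* for a feasible pair $(Z,E)$ if $X^TQ\in\partial\|Z\|_*$ and $Q\in\lambda\,\partial\|E\|_{2,1}$. By convex duality, a feasible pair is optimal exactly when it has a certificate. A certificate for one minimizer is a certificate for all of them.

**Lemma 4.1.** Let $Q$ certify $(Z,E)$. Then $\|X^TQ\|\le1$ and $\|q_k\|\le\lambda$, with $\|q_k\|=\lambda$ whenever $e_k\neq0$. Moreover, with $T=\operatorname{diag}(\|e_k\|/\lambda)$, there is $M\succeq0$ such that

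$$XZ=MQ,\qquad E=QT,\qquad SQQ^TM=M.$$

When $M$ is invertible, these conditions read $QQ^T=S^{-1}$ and $q_k=(M+T_{kk}I)^{-1}x_k$. For $T=0$ they are solved by $M=S$. We look for small positive $T_{jj}$ that bring all outlier columns of $Q$ to one common length, while the clean columns stay shorter. That common length is a successful $\lambda$.

## V. Subspace Clustering by LRR

All proofs are in the Appendix.

### A. Exactness to Arbitrary Outliers and Sample-Specific Corruptions

Let $W$ be an orthonormal basis of $X^\dagger\mathcal S$, and put $\beta=1/(\|X\|\,\|(X^\dagger)^TW\|)\le1$. Under independence we may take $W=V_0$, so this extends the parameter of [2].

**Theorem 5.1.** Under Assumption 1, LRR succeeds with rank $r$ in each of the following cases:

(a) $\sqrt\ell\,\|X^\dagger\|<\lambda<\delta/\|X_2\|^2$;

(b) $\lambda=3/(7\|X\|\sqrt{m^*})$, where $m\le m^*\le\beta^2/(10\ell)$.

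If (2) holds and $m\le m^*=\gamma^*n$, then $\ell m^*\le\mu r\gamma^*/(1-\gamma^*)<\beta^2/18$. So case (b) and Lemma 3.1 contain [1, Theorem 5.2], with the same $\lambda$.

### B. Exactness to Quadratically Many Outliers

**Theorem 5.2.** There are absolute constants $c,c_1,c_2,C>0$ with the following property. Suppose that Assumption 2 holds and

$$\ell\le c,\qquad \ell\,(n_1+\|X_1\|^2\log n)\le cd,\qquad 2d\le m\le\frac{c\,d^2}{\ell^2\log n}. \tag{3}$$

Then, with probability at least $1-C/n$:

1. If $m\le c_1d/\ell$, LRR succeeds with rank $r$ at $\lambda=c_2d/m$.
2. If $m>c_1d/\ell$, LRR succeeds on a nonempty open subinterval of $\big(\|X^\dagger\|_F/\sqrt n,\ \|X^\dagger\|_F/\sqrt m\big)$.

Two comments are in order. First, (2) gives $m<\beta^2/(18\ell)$, whereas (3) allows $m$ of order $d^2/(\ell^2\log n)$. The outlier fraction may tend to one.

Second, no lower bound on the singular values of $X_1$ is needed. The middle condition in (3) holds whenever $2\mu r\log n\le cd$. If $\mu$ and the condition number of $X_1$ are bounded, it only asks that $r+\log n$ be a small multiple of $d$.

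### C. The Sharp Threshold

Put

$$\omega_1=\frac{2\sqrt{m\log n_1}}d,\qquad \omega_2=\frac{2\sqrt{m\log m}}d.$$

**Theorem 5.3.** Under Assumption 3, suppose that $\omega_1/a\to s_1$ and $\omega_2/a\to s_2$ in $[0,\infty]$. Each of the following holds with probability tending to one.

1. If $s_1+s_2<1$ and $\kappa\in(s_1,1-s_2)$ is fixed, LRR has a unique minimizer and succeeds at
$$\lambda^2=\frac{\|X^\dagger\|_F^2}{n}\Big(1+\frac{2\kappa\,n_1^2d}{r\,m^2}\Big). \tag{4}$$
2. If $s_1+s_2>1$, no minimizer at any $\lambda>0$ has $\mathcal I^*=\mathcal I_0$.
3. Every minimizer with $\mathcal I^*=\mathcal I_0$, at any $\lambda>0$, has $\operatorname{rank}Z^*=d$.

The transition is therefore at

$$m=\frac{(n_1d/r)^2}{4\big(\sqrt{\log m}+\sqrt{\log n_1}\big)^2}.$$

Since $\ell\sim1/a$ here, both ranges of $m$ in Theorem 5.2 are optimal in order. Since $s_1\le s_2$, the choice $\kappa=1/2$ works whenever $s_2<1/2$.

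## VI. Conclusion and Future Work

Independence is not needed for LRR to identify outliers and deliver the row space. With uniform outliers, LRR keeps rank $r$ until $m$ is of order $n_1d/r$. It keeps the correct support until $m$ is nearly the square of that number. Some questions remain.

- In the quadratic range the successful interval of $\lambda$ is short. Formula (4) locates it only for well-spread samples, and it uses $n_1$ and $r$.
- Dense noise, anisotropic random outliers and the boundary case $s_1+s_2=1$ are not analyzed here.

## Appendix

### A. Terminologies and Standard Tools

For $w\in\mathbb R^m$, let $\operatorname{av}(w)$ be its average. Let $\operatorname{sym}(B)=(B+B^T)/2$. For the random settings, put $b=m/d$ and

$$\Sigma=X_1X_1^T/b,\qquad \mathcal A(w)=X_2\operatorname{diag}(w)X_2^T/b,\qquad N=\mathcal A(\mathbf 1)-I,$$

$$\Gamma=bS^{-1}=(I+\Sigma+N)^{-1},\qquad u_k=\tfrac12\|\Gamma x_k\|^2.$$

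Data with unit columns are *$\epsilon$-regular* if the following hold, where $C_0$ is an absolute constant fixed in Lemma A.1.

- **(R1)** $\|N\|\le\epsilon$, and $\|\Gamma x_j-x_j\|\le\epsilon$ for all outliers.
- **(R2)** $\operatorname{av}_j|x_j^TBx_j-\operatorname{tr}B/d|\le\epsilon\|B\|$ for all symmetric $B$.
- **(R3)** $\|\mathcal A(w)\|\le C_0\sqrt{\|w\|_\infty\operatorname{av}|w|}+\epsilon\|w\|_\infty$ for all $w$.

We use the following standard facts, where $x$ is uniform on the unit sphere.

- **(T1)** [12, Theorem 4.6.1] If the columns of $Y$ are $k$ independent copies of $x$, then $\|(d/k)YY^T-I\|\le C\max(\eta,\eta^2)$ with probability at least $1-2e^{-s^2}$, where $\eta=(\sqrt d+s)/\sqrt k$.
- **(T2)** (Concentration on the sphere [12].) For $B\succeq0$, we have $x^TBx\le C(\operatorname{tr}B+s\|B\|)/d$ with probability at least $1-2e^{-s}$.
- **(T3)** (Bernstein's inequality.) For $\|y\|,\|y'\|\le1$, the centered variable $d(x^Ty)(x^Ty')-y^Ty'$ has variance at most 2 and bounded subexponential norm. A sum of $k$ independent copies exceeds $s\sqrt{2k}$ in modulus with probability at most $2\exp(-s^2/(2+Cs/\sqrt k))$.
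- **(T4)** [13, Proposition 2.1] Take $k$ i.i.d. centered vectors in $\mathbb R^p$ whose coordinates have variances bounded below and subexponential norms bounded above. On every rectangle, the laws of their normalized sum and of the Gaussian with the same covariance differ by $O((\log^7(pk)/k)^{1/6})$.

### B. Proofs

#### 1) Proof of Lemma 3.1

By [1, Theorem 4.3], every minimizer has $Z^*\in\operatorname{span}(X^T)$. Hence $Z^*=X^\dagger(X-E^*)$, and its clean block is $X_1^TS^\dagger X_1$. Since $S^\dagger$ is positive definite on $\mathcal S$, this block has the same range as $X_1^T$. This proves part 1.

Independence is equivalent to $\ker X\subseteq\ker X_0$, that is, to $V_0\in\operatorname{span}(X^T)$. This proves part 3.

Under independence, $V_0=X^\dagger XV_0$ spans $X^\dagger\mathcal S$. The clean columns of $Z^*$ already span this $r$-dimensional space, which proves part 2. ∎

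#### 2) Proof of Lemma 4.1

The claims on $q_k$ and $E$ restate $Q\in\lambda\partial\|E\|_{2,1}$. Let $Z=U_Z\Sigma_ZV_Z^T$ be the skinny SVD. Then $X^TQ=U_ZV_Z^T+B$ with $U_Z^TB=0$, $BV_Z=0$ and $\|B\|\le1$. So $\|X^TQ\|\le1$, and $J=U_Z\Sigma_ZU_Z^T$ satisfies $Z=JX^TQ$ and $X^TQQ^TXJ=J$. Take $M=XJX^T$. ∎

#### 3) Proof of Theorem 5.1

Write $U=U_0$ and

$$L=U^TX_1,\quad H=(U^TS^\dagger U)^{-1},\quad W=X^\dagger UH^{1/2},\quad P=(X^\dagger)^TW.$$

Then $W^TW=I$, $XW=UH^{1/2}$, $X^TP=W$ and $\|P\|=1/(\beta\|X\|)$.

*The oracle problem.* Let $Y$ minimize $\|H^{-1/2}[L,Y]\|_*+\lambda\|X_2-UY\|_{2,1}$. This function is coercive. It is differentiable because $L$ has full row rank and $\delta>0$. Write

$$H^{-1/2}[L,Y]=\Theta R,\qquad R=[R_1,R_2],\qquad X_2-UY=F\mathcal E,$$

where $\Theta\succ0$, $RR^T=I$, $F$ has unit columns, and $\mathcal E\succeq\delta I$ is diagonal. The pair $\hat Z=W\Theta R$, $\hat E=[0,F\mathcal E]$ is feasible for (1). Stationarity in $Y$ gives

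$$R_2=\lambda H^{1/2}U^TF=\lambda W^TX^TF.$$

*The bound $\psi:=\lambda\|X^TF\|<1$.* In case (b), $\psi\le\lambda\|X\|\sqrt m\le3/7$.

In case (a), put $K=\lambda UH^{1/2}\Theta H^{1/2}U^T+\delta I$, so that

$$KF+F(\mathcal E-\delta I)=X_2. \tag{5}$$

The matrix $L^TH^{-1}L$ is a principal block of the projection $X^\dagger X$. Hence $J=H^{-1/2}LL^TH^{-1/2}\preceq I$. From $\Theta^2\succeq J$ we get $\Theta\succeq J^{1/2}\succeq J$. Therefore $K\succeq\lambda X_1X_1^T+\delta I\succeq\lambda S$.

Let $\sigma$ be the largest singular value of $K^{1/2}F$, with unit left and right singular vectors $y,y'$. Multiplying (5) by $y^TK^{1/2}$ and $y'$ gives $\sigma\,y^TKy\le(y^TKy)^{1/2}\|X_2\|$. Thus $\psi^2\le\lambda\sigma^2\le\lambda\|X_2\|^2/\delta<1$.

*The certificate.* Put $Q=[Q_1,\lambda F]$ with $Q_1=(P-\lambda FR_2^T)(R_1R_1^T)^{-1}R_1$. Also put

$$N_0=\lambda(I-WW^T)X^TF,\qquad B=[-R_2^T(R_1R_1^T)^{-1}R_1,\ I].$$

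Using $R_1R_1^T+R_2R_2^T=I$, we find

$$X^TQ=WR+N_0B,\quad W^TN_0=0,\quad BR^T=0,\quad BB^T=(I-R_2^TR_2)^{-1}.$$

Since $N_0^TN_0+R_2^TR_2=\lambda^2F^TSF\prec I$, we have $\|N_0B\|<1$. So $X^TQ\in\partial\|\hat Z\|_*$.

The rows of $Q_1$ lie in the row space of $X_1$, so $\|q_i\|\le\sqrt\ell\,\|Q_1\|$. In case (a), $Q\in\operatorname{span}(X)$ gives $\|Q_1\|\le\|X^\dagger\|$. In case (b), $\|R_2\|\le\psi$ gives

$$\frac{\|Q_1\|}{\lambda}\le\frac{\|P\|/\lambda+\sqrt m\,\psi}{\sqrt{1-\psi^2}}\le\frac{7\sqrt{m^*}}{\sqrt{40}}\Big(\frac7{3\beta}+\frac37\Big)<\frac{\sqrt{10m^*}}\beta.$$

In both cases $\|q_i\|<\lambda$. So $Q$ is a certificate, and every minimizer has $e_i=0$.

Since $\|N_0B\|<1$, every optimal $Z$ lies in $\operatorname{span}(W)$. Hence $XZ\in\mathcal S$, which forces $e_j\ne0$. Finally, $XZ$ contains the columns of $X_1$, so $\operatorname{rank}Z=r$. ∎

#### 4) Proof of Theorem 5.2

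The proof rests on five lemmas. The first contains the probability estimates for large $b$.

**Lemma A.1.** Under Assumption 2, let $b\ge C$ and $\log n\le d$. Put $G=(I+\Sigma)^{-1}$ and $h=(\operatorname{tr}(I-G)+\|I-G\|\log n)/d$. With probability at least $1-C/n$, the data are $\epsilon$-regular with $\epsilon=C(b^{-1/2}+d^{-1/2}+h^{1/2})$, and

$$x_j^T(I-G)x_j\le Ch,\qquad \big|u_k-\tfrac12x_k^TG^2x_k\big|\le C\Big(\frac1b+\sqrt{\frac{\log n}m}\Big) \tag{6}$$

for all outliers $j$ and all columns $k$.

*Proof.* By (T1), $\|N\|\le Cb^{-1/2}$. Hence $\Gamma=G-GNG+O(1/b)$. The first bound in (6) is (T2). Since $(I-G)^2\preceq I-G$, (R1) follows.

Next, $u_k=\frac12x_k^TG^2x_k-(G^2x_k)^TN(Gx_k)+O(1/b)$, where $N=b^{-1}\sum_j(x_jx_j^T-I/d)$. The term $j=k$, if present, contributes $O(1/b)$. Apply (T3) to the other terms, conditionally on $x_k$. A union bound gives the rest of (6).

For (R2), each symmetric $B$ with $\|B\|\le1$ has $\operatorname{Var}(x^TBx)\le2/d$. By symmetrization and contraction, with independent signs $\varsigma_j$, the expected supremum over such $B$ is at most

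$$\sqrt{2/d}+\frac2m\,\mathbb E\Big\|\sum_j\varsigma_j(x_jx_j^T-I/d)\Big\|_*\le\sqrt{2/d}+2\sqrt{d/m}.$$

Here we used $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$. Changing one outlier changes the supremum by at most $2/m$. So it exceeds its mean by $\sqrt{2d/m}$ with probability at most $e^{-d}$.

For (R3), apply (T1) to each set $J$ of $k$ outliers with $s^2=d+2k\log(em/k)$. With probability at least $1-2e^{-d}$, all these sets satisfy

$$\|\mathcal A(\mathbf 1_J)\|\le C\big(1/b+p\log(e/p)\big)\le C(1/b+2\sqrt p),\qquad p=|J|/m.$$

Now use $\|\mathcal A(w)\|\le\|\mathcal A(|w|)\|$, integrate over the level sets of $|w|$, and apply Cauchy–Schwarz. ∎

In the next four lemmas the data are $\epsilon$-regular, with $\epsilon$ below a sufficiently small absolute constant. In particular, $\|\Gamma\|\le2$.

Given a symmetric $\Delta$ and $\tau\in\mathbb R^m$, let $\theta=\max(\|\Delta\|,\|\tau\|_\infty)$, and assume $\theta\le1/8$. Set $\tau_i=0$ on the clean samples and $T=\operatorname{diag}(\tau_k)$. Define

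$$q_k=(\Gamma^{-1}-\Delta+\tau_kI)^{-1}x_k,\qquad p_k=\tfrac12\|q_k\|^2,\qquad D=\Delta Q-QT,$$

$$\Phi=\frac{(X+D)(X+D)^T-S}{2b}.$$

Then $Q=\Gamma(X+D)$, so $\Phi=0$ if and only if $QQ^T=b\Gamma$.

**Lemma A.2.** We have $\|D\|=O(\theta\sqrt b)$, $\|d_k\|=O(\theta)$, $p_k=u_k+O(\theta)$, and

$$\Phi=\Delta-\operatorname{sym}(\mathcal A(\tau)\Gamma)+O(\theta^2). \tag{7}$$

For every column with $\|\Gamma x_k-x_k\|\le\epsilon$,

$$p_k=u_k+x_k^T\Delta x_k-\tau_k+O(\theta(\epsilon+\theta)). \tag{8}$$

*Proof.* We have $\|q_k\|\le4$ and $\|\Gamma X\|^2=b\|\Gamma\|\le2b$. Hence $\|Q\|\le\sqrt{2b}+4\theta\|Q\|$. This gives the bounds on $D$ and $d_k$.

Next, $p_k=u_k+(\Gamma^2x_k)^T(\Delta-\tau_kI)q_k+O(\theta^2)$, which is $u_k+O(\theta)$. Under the hypothesis of (8), $\Gamma^2x_k=x_k+O(\epsilon)$ and $q_k=x_k+O(\epsilon+\theta)$. This proves (8).

For (7), put $\Omega=XD^T/b$. Then $XQ^T/b=I+\Omega\Gamma$. Since $T$ vanishes on the clean samples, $\|XT\|=O(\theta\sqrt b)$. Therefore

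$$\Omega=(I+\Omega\Gamma)\Delta-\mathcal A(\tau)\Gamma+O(\theta^2).$$

As $\|\Gamma\Delta\|\le1/4$, this gives first $\Omega=O(\theta)$ and then $\Omega=\Delta-\mathcal A(\tau)\Gamma+O(\theta^2)$. Finally, $\Phi=\operatorname{sym}\Omega+DD^T/(2b)$. ∎

No bound on $\|X_1\|$ was used in this proof.

**Lemma A.3.** Let $K$ be symmetric, let $\|K\|,\|w\|_\infty\le\vartheta$, and let $\epsilon\le\zeta\le1$. Suppose that, for some scalar $c'$,

$$\|K-\mathcal A(w)\|\le\zeta\vartheta,\qquad \operatorname{av}_j|w_j-x_j^TKx_j-c'|\le\zeta\vartheta.$$

Then $\|K-\nu I\|\le C\sqrt\zeta\,\vartheta$ for some scalar $\nu$.

*Proof.* By (R2), $\operatorname{av}|w-\nu\mathbf 1|\le2\zeta\vartheta$ for $\nu=c'+\operatorname{tr}K/d$. This remains true after clipping $\nu$ to $[-\vartheta,\vartheta]$. Apply (R1) and (R3) to $\mathcal A(w)=\nu(I+N)+\mathcal A(w-\nu\mathbf 1)$. ∎

We now equalize the outlier columns of $Q$. Put $\bar u=\operatorname{av}_ju_j$, $v_j=u_j-\bar u$ and $\alpha=\epsilon^{1/4}$. Consider the compact convex set

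$$\mathcal K=\{(\Xi,w):\ \Xi=\Xi^T,\ \|\Xi\|\le\alpha,\ \|w\|_\infty\le3\alpha,\ \operatorname{av}w=0,\ \operatorname{av}|w|\le\alpha^3\}.$$

For $t>0$, take $\Delta=t(\Gamma+\Xi)$ and $\tau=t\mathbf 1+v+tw$. Define $\Psi_t(\Xi,w)=(\Xi',w')$ by

$$\Xi'=\Xi-\Phi/t,\qquad w'_j=w_j+(p_j-\bar p)/t,\qquad \bar p=\operatorname{av}_jp_j.$$

**Lemma A.4.** Suppose that $0<t\le\epsilon$, $\|v\|_\infty\le t$ and $\operatorname{av}|v|\le\epsilon t$. Then $\Psi_t$ maps $\mathcal K$ into itself and is continuous in $(t,\Xi,w)$. It has a fixed point. At every fixed point, $\Phi=0$, all $\|q_j\|$ have one value $\Lambda$, and

$$\Lambda^2/2=\bar u+O(\alpha t),\qquad \tau_j\ge t+v_j-3\alpha t.$$

*Proof.* On $\mathcal K$ we have $\theta\le3t$, so the map is well defined and continuous. By (7) and (R3),

$$\Xi'=\operatorname{sym}\big((N+\mathcal A(v/t+w))\Gamma\big)+O(\epsilon)=O(\alpha^{3/2}).$$

Hence $\|\Xi'\|\le\alpha$. By (8) and (R1),

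$$p_j=\bar u+t\big(x_j^T\Xi x_j-w_j+O(\epsilon)\big). \tag{9}$$

Thus $w'$ is the centered version of the vector $(x_j^T\Xi x_j)_j$, up to $O(\epsilon)$ in each entry. It has average zero, and $\|w'\|_\infty\le2\alpha+O(\epsilon)\le3\alpha$. By (R2), $\operatorname{av}|w'|=O(\epsilon)\le\alpha^3$.

Brouwer's theorem gives a fixed point. The stated properties follow from the definitions and (9). ∎

**Lemma A.5.** Suppose that $\theta\le3\epsilon$ and $\Phi=0$. Suppose also that $\tau_j>0$ and $\|q_i\|<\|q_j\|=\Lambda$ for all $i,j$. Then LRR has a unique minimizer at $\lambda=\Lambda/b$, and it succeeds in a neighborhood of this $\lambda$. Moreover, $m\lambda^2<\|X^\dagger\|_F^2<n\lambda^2$.

*Proof.* Put $M=\Gamma^{-1}-\Delta\succ0$ and $\tilde Q=Q/b$, so that $\tilde Q\tilde Q^T=S^{-1}$. Taking traces gives the last claim.

The pair $Z=X^\dagger MQ$, $E=QT$ is feasible, and $E$ has support $\mathcal I_0$. We have

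$$Z=(X^TS^{-1/2})\,(bS^{-1/2}MS^{-1/2})\,(S^{1/2}\tilde Q).$$

The first factor has orthonormal columns, the second is positive definite, and the third has orthonormal rows. So $X^T\tilde Q$ is the polar factor of $Z$, and $\tilde Q$ is a certificate. It is the only one, because $Z$ has column space $\operatorname{span}(X^T)$ and $X^T$ is injective.

*Uniqueness.* By Lemma 4.1, any minimizer has $XZ'=M'Q$ and $E'=QT'$. Here $M'$ is symmetric, and $T'$ is diagonal and zero on the clean samples. So $K=M'-M$ satisfies $KQ=Q\operatorname{diag}(0,w)$, where $\operatorname{diag}(0,w)=T-T'$. In particular, $\|w\|_\infty\le\|K\|$ and $K$ is singular.

The matrix $KQQ^T$ is symmetric, so $K$ commutes with $\Gamma$. With $D_2$ the outlier block of $D$, it follows that

$$K(X_2+D_2)=(X_2+D_2)\operatorname{diag}(w).$$

Pairing column $j$ with $x_j$ gives $w_j=x_j^TKx_j+O(\epsilon\|K\|)$. Multiplying on the right by $X_2^T/b$ gives $K=\mathcal A(w)+O(\epsilon\|K\|)$.

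By Lemma A.3, $\|K-\nu I\|\le C\sqrt\epsilon\,\|K\|$. Since $K$ is singular, $|\nu|\le\|K-\nu I\|$. Hence $K=0$, $E'=E$ and $Z'=X^\dagger(X-E')=Z$.

*Nearby parameters.* As $\lambda'\to\lambda$, minimizers and certificates stay bounded, and their limit points are minimizers and certificates at $\lambda$. They therefore converge to $(Z,E)$ and $\tilde Q$. For $\lambda'$ near $\lambda$, the outlier residuals are nonzero and the clean certificate columns are shorter than $\lambda'$. So LRR succeeds. ∎

*Proof of Theorem 5.2.* The squared row norms of $V_0$ sum to $r$, so $\ell n_1\ge r$. Also $1=\|x_i\|^2\le\ell\|X_1\|^2$. Hence (3) gives $r+\log n\le cd$.

*Part 1.* With probability at least $1-C/n$,

$$\delta\ge1/2,\qquad \|X_2\|^2\le C_1b,\qquad \sigma_d(X_2)\ge\sqrt b/C_1.$$

The first two bounds follow from (T2) and (T1). For the third, obtain $X_2$ by normalizing the columns of a standard Gaussian matrix. Its columns have norm at most $2\sqrt d$, except with probability $me^{-d/2}$. Its least singular value is at least $0.9\sqrt m-\sqrt d\ge0.19\sqrt m$, except with probability $e^{-m/200}$ [14].

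Take $c_2=1/(3C_1)$ and $c_1=1/(10C_1^4)$. Since $\|X^\dagger\|\le1/\sigma_d(X_2)$, Theorem 5.1(a) applies.

*Part 2.* Now $b\ge c_1/c$, so Lemma A.1 applies when $c$ is small. Put $g=1/(1+\ell b)$.

On $\mathcal S$, the inverse of $I-G$ is $I+\Sigma^\dagger$, and $x_i^T\Sigma^\dagger x_i\le\ell b$. Cauchy–Schwarz gives $x_i^T(I-G)x_i\ge g$. Hence $x_i^TG^2x_i\le1-g$.

From $I-G\preceq\Sigma$ we get $h\le c/(\ell b)$. From $I-G\preceq U_0U_0^T$ we get $h\le c$. So $h\le2cg$. Moreover,

$$\frac1b=g\Big(\frac1b+\ell\Big),\qquad \sqrt{\frac{\log n}m}=g\Big(\sqrt{\frac{\log n}m}+\frac{\ell\sqrt{m\log n}}d\Big)\le2\sqrt c\,g.$$

Fix a small absolute $\epsilon$, and then take $c$ small enough in terms of $\epsilon$. By Lemma A.1, the data are $\epsilon$-regular and

$$|u_j-\tfrac12|\le\tfrac12\epsilon^2g,\qquad u_i\le\tfrac12-\tfrac13g.$$

Apply Lemma A.4 with $t=\epsilon g$. At the fixed point, $\tau_j\ge t(1-\epsilon-3\alpha)>0$ and $\Lambda^2/2=\frac12+O(\epsilon g)$. On the other hand, $p_i\le\frac12-\frac13g+O(\epsilon g)<\Lambda^2/2$. Lemma A.5 finishes the proof. ∎

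#### 5) Proof of Theorem 5.3

Put $z_k=\sum_{j\in\mathcal I_0\setminus\{k\}}\big((x_j^Tx_k)^2-1/d\big)$.

**Lemma A.6.** Under Assumption 3, the following hold with probability tending to one. The data are $o(1)$-regular, $\Gamma=I+o(1)$, and

$$b(u_i-\tfrac12)=-a-z_i+o(a),\qquad b(u_j-\tfrac12)=-z_j+o(a), \tag{10}$$

$$\max_i|z_i|\sim-\min_iz_i\sim\omega_1,\qquad \max_j|z_j|\sim\max_jz_j\sim\omega_2. \tag{11}$$

The averages of $|z_i|$ and of $|z_j|$ are $o(\omega_2)$.

*Proof.* We have $n_1=o(m)$ and $\|\Sigma\|\sim a/b\to0$. Lemma A.1 and (T1) give the first two claims, together with

$$\Gamma^2=I-2(\Sigma+N)+O(a^2/b^2+1/b)=I-2(\Sigma+N)+o(a/b).$$

Also $b\,x_k^TNx_k=z_k+O(1)$ and $\|X_1^Tx_i\|^2\sim a$. By (T2), $\|X_1^Tx_j\|^2=o(a)$. This proves (10).

The upper bounds in (11) follow from (T3) and a union bound. The averages are controlled by $\mathbb E|z_k|\le\sqrt{2m}/d$ and Markov's inequality.

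For the lower bounds, take unit vectors $y,y'$. The variables $d(x^Ty)^2-1$ and $d(x^Ty')^2-1$ have variance $2(d-1)/(d+2)$ and correlation $(d(y^Ty')^2-1)/(d-1)$. By Slepian's inequality, the maximum of $p\to\infty$ standard Gaussians with correlations $o(1)$ is at least $(1-o(1))\sqrt{2\log p}$, with probability tending to one. The same holds for minus the minimum. Now (T4) gives the claim for the clean samples.

For the outliers, fix a subset $J$ of size $\lceil m/\log m\rceil$. By (T2), its pairwise inner products are $o(1)$. By (T3), the terms from $J$ contribute $O(\sqrt m/d)=o(\omega_2)$ to each $z_j$ with $j\in J$. Condition on the vectors in $J$, and apply the preceding argument to the remaining terms. ∎

The rest of the proof is deterministic on this event. Note that $\Gamma=I+o(1)$ makes (8) valid for every column.

*Proof of part 1.* Choose $s_2<\xi_0<1-\kappa<\xi_1<1-s_1$. Let $t=\xi a/b$ with $\xi\in[\xi_0,\xi_1]$. By Lemma A.6, $\|v\|_\infty\le(s_2+o(1))a/b$ and $\operatorname{av}|v|=o(a/b)$. So Lemma A.4 applies, uniformly in $\xi$, with some $\epsilon\to0$.

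At any fixed point of $\Psi_t$, that lemma together with (8), (10) and (11) gives

$$b\tau_j\ge(\xi-s_2-o(1))a>0,\qquad b(\Lambda^2/2-p_i)=(1-\xi)a+z_i+o(a)>0. \tag{12}$$

Thus Lemma A.5 applies. It remains to make $\Lambda/b$ equal to the value in (4).

Define a continuous function $\hat\kappa$ on $[\xi_0,\xi_1]\times\mathcal K$ by

$$\frac{2n\bar p}{b^2\|X^\dagger\|_F^2}=1+\frac{2\hat\kappa\,n_1a}{bm}.$$

At a fixed point of $\Psi_t$, we have $2\bar p=\Lambda^2$ and $b^2\|X^\dagger\|_F^2=\|Q\|_F^2=b\operatorname{tr}\Gamma\sim m$. Summing (12) over $i$ gives

$$n\Lambda^2-\|Q\|_F^2=2(1-\xi+o(1))\,n_1a/b.$$

So $\hat\kappa=1-\xi+o(1)$ there.

Apply Brouwer's theorem on $[\xi_0,\xi_1]\times\mathcal K$ to the map that acts by $\Psi_t$ on $\mathcal K$ and sends $\xi$ to $\xi+\hat\kappa-\kappa$, clipped to $[\xi_0,\xi_1]$. A fixed point cannot have $\xi=\xi_0$, where $\hat\kappa>\kappa$. Nor can it have $\xi=\xi_1$, where $\hat\kappa<\kappa$. Hence $\hat\kappa=\kappa$, which is (4). ∎

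*Proof of part 3.* Take any $\lambda$, a minimizer with $\mathcal I^*=\mathcal I_0$, and a certificate $\tilde Q$. With $M$ from Lemma 4.1, put $K=\lambda M$, $F=\tilde Q/\lambda$ and $\eta_k=\|e_k\|$. Then

$$x_k=(K+\eta_kI)f_k,\qquad \eta_i=0,\quad\|f_i\|\le1,\qquad \eta_j>0,\quad\|f_j\|=1.$$

The largest and smallest eigenvalues $k_\pm$ of $K$ therefore satisfy

$$k_+\ge1,\qquad k_-+\eta_j\le1. \tag{13}$$

We first show that most $\eta_j$ are close to a median $\eta_*$ of them. Fix $\rho\in(0,1)$, and put $\phi_j(s)=x_j^T(K+sI)^{-2}x_j$ for $s>0$. Let $Y$ follow the spectral measure of $K+\eta_jI$ at $f_j$. Then $\mathbb EY^2=1$, so $Y\le2$ with probability at least $3/4$. Since $\phi_j(s)=\mathbb E\,(Y/(Y+s-\eta_j))^2$, we obtain

$$\eta_j\le s-\rho\ \Rightarrow\ \phi_j(s)\le1-\rho/4,\qquad \eta_j\ge s+\rho\ \Rightarrow\ \phi_j(s)\ge1+\rho/4.$$

For $s\ge\rho$, apply (R2) with $B=(K+sI)^{-2}$. It shows that one of these two index sets has proportion at most $4\epsilon/\rho^3$. Use $s=\eta_*+\rho$, and also $s=\eta_*-\rho$ if $\eta_*\ge2\rho$. It follows that $|\eta_j-\eta_*|<2\rho$ outside a proportion $8\epsilon/\rho^3$ of the outliers. As $\rho$ is arbitrary and $0<\eta_j\le1$, we get $\operatorname{av}_j|\eta_j-\eta_*|=o(1)$, uniformly in $\lambda$.

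Let $y_\pm$ be unit eigenvectors for $k_\pm$, so that $y_\pm^Tx_k=(k_\pm+\eta_k)\,y_\pm^Tf_k$. The function $\chi(s)=\min(4,s^{-2})$ is bounded and Lipschitz. By (R1), (R3), (13) and $\Sigma=o(1)$,

$$\|F^Ty_+\|^2/b=\chi(k_++\eta_*)+o(1),\qquad \|F^Ty_-\|^2/b\ge\chi(k_-+\eta_*)-o(1).$$

Lemma 4.1 gives $FF^T\preceq\lambda^{-2}S^{-1}$, with equality on the range of $K$, which contains $y_+$. Since $bS^{-1}=I+o(1)$, we have $\|F^Ty_-\|^2\le(1+o(1))\|F^Ty_+\|^2$. With (13), this yields

$$1\le\chi(k_-+\eta_*)\le\chi(k_++\eta_*)+o(1)\le1+o(1).$$

So $k_\pm+\eta_*\to1$. Using (13) again, and the equality at $y_+$, we conclude that

$$K=I+o(1),\qquad \max_j\eta_j=o(1),\qquad \lambda b\to1. \tag{14}$$

Thus $M$ is invertible, $\tilde Q\tilde Q^T=S^{-1}$, and $Z^*=X^\dagger M\tilde Q$ has rank $d$. ∎

*Proof of part 2.* Suppose that such a minimizer exists along a subsequence. Put

$$Q=b\tilde Q,\qquad \Delta=\Gamma^{-1}-M/b,\qquad \tau_j=\eta_j/(\lambda b).$$

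These are related as in Lemma A.2, with $\Phi=0$. By (14), $\theta=o(1)$. Hence (7) and (8) give

$$\Delta=\mathcal A(\tau)+o(\theta),\qquad p_k=u_k+x_k^T\Delta x_k-\tau_k+o(\theta).$$

Put $\omega=\omega_2/b$. Since $s_2\ge s_1$, we have $s_2>1/2$, and so $a/b=O(\omega)$. By Lemma A.6, $u_k=\frac12+O(\omega)$ and $\operatorname{av}_j|u_j-\frac12|=o(\omega)$.

All $p_j$ are equal. Lemma A.3, with $K=\Delta$, $w=\tau$ and $\vartheta=\theta+\omega$, therefore gives $\Delta=\nu I+o(\theta+\omega)$. The inequalities $p_i\le p_j$ become

$$0<\tau_j\le u_j-u_i+o(\theta+\omega)\quad\text{for all }i,j. \tag{15}$$

Together with $\|\Delta\|\le2\|\tau\|_\infty+o(\theta)$, this shows that $\theta=O(\omega)$. So (15) gives $\min_ju_j-\max_iu_i\ge-o(\omega)$. But (10) and (11) give

$$\min_ju_j-\max_iu_i=\Big(\frac{a-\omega_1-\omega_2}{\omega_2}+o(1)\Big)\omega.$$

When $s_1+s_2>1$, the bracket is eventually below a negative constant. This is a contradiction. ∎

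## References

[1] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE TPAMI*, 2013. arXiv:1010.2955.

[2] G. Liu, H. Xu and S. Yan, "Exact subspace segmentation and outlier detection by low-rank representation," *AISTATS*, 2012. arXiv:1109.1646.

[3] G. Liu, H. Xu, J. Tang, Q. Liu and S. Yan, "A deterministic analysis for LRR," *IEEE TPAMI*, 2016.

[4] H. Xu, C. Caramanis and S. Sanghavi, "Robust PCA via outlier pursuit," arXiv:1010.4237.

[5] G. Lerman and T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782.

[6] M. Rahmani and G. Atia, "Coherence pursuit: Fast, simple, and robust principal component analysis," arXiv:1609.04789.

[7] M. Rahmani and P. Li, "Closed-form, provable, and robust PCA via leverage statistics and innovation search," arXiv:2106.12190.

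[8] M. Soltanolkotabi and E. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[9] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," arXiv:1307.4891.

[10] C. Franks and A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," arXiv:2002.00071.

[11] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751.

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[13] V. Chernozhukov, D. Chetverikov and K. Kato, "Central limit theorems and bootstrap in high dimensions," *Ann. Probab.*, 2017.

[14] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
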